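\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\pf}{\operatorname{pf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\title{Prescribing the Equilibrium of Jan-ken, and the Worst-Case\\ Sample Complexity of Identifying Its Nonredundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Jan-ken is a variant of rock-paper-scissors in which one of any two distinct moves beats the other.
If none of its $n$ moves is useless, then $n$ is odd and, by a theorem of Kaplansky, the Nash equilibrium is proportional to a vector of Pfaffians.
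These weights are odd and at most $h(n-1)$, where $h(m)=m^{m/4}2^{-o(m)}$ is the largest Pfaffian of a Jan-ken with $m$ moves.
This work proves a converse: any $k\le m$ odd numbers up to $h(m)$ occur together as weights of a non-redundant Jan-ken with $m+O((\sqrt m+k)\log m)$ moves.
It follows that the smallest possible equilibrium probability is $n^{-n/4}2^{o(n)}$, and that Pfaffians of tournaments take every odd value up to Hadamard's bound divided by $2^{o(n)}$.
We then show that identifying the nonredundancy of a noisy Jan-ken in dueling bandits takes $n^{n/2}2^{\pm o(n)}\log(1/\delta)$ samples in the worst case, even if its equilibrium is uniform.
The method also closes the factor $2^{n}$ gap, for general $n$, in the theorem of Alon and V\~u on ill-conditioned $0/1$ matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Dueling bandits}
In a dueling bandit problem \cite{YJ09}, a learner observes noisy comparisons between pairs of $n$ moves.
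The expected results form a skew-symmetric matrix $A$, that is, a symmetric zero-sum game.
When the comparisons are nontransitive, a Nash equilibrium $\pi$ of this game takes the place of the best arm \cite{Dudik15}.
Lu and Kijima \cite{LK25} call $A$ \emph{non-redundant} if every equilibrium uses every move, and ask how many duels it takes to identify this property.
For $n=3$ they show that the smallest absolute pay-off between distinct moves determines the answer.
For $n\ge5$ their bounds involve the smallest equilibrium probability $\pi_{\min}$ and a condition number $\varphi(A)$.
Both come from solving linear systems in $A$, so the bounds do not tell us how hard the problem becomes as moves are added to rock-paper-scissors.

\paragraph{Jan-ken with $n$ moves}
A \emph{Jan-ken}, also known as a tournament game, is a skew-symmetric matrix whose off-diagonal entries are all $\pm1$.
It has a unique equilibrium, which uses an odd number of moves \cite{FR92,LLL93}.
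This equilibrium can be far from uniform.
For instance, start from rock-paper-scissors and repeatedly add two moves $a,b$, where $b$ beats all old moves, all old moves beat $a$, and $a$ beats $b$.
The equilibrium is proportional to $(1,1,1,3,3,9,9,\ldots)$, so $\pi_{\min}=3^{-(n-1)/2}$.

\paragraph{Weights of a non-redundant game}
Let $A_{-i}$ denote $A$ without its $i$-th row and column, and let $\Pf$ denote the Pfaffian.

\begin{theorem}[Kaplansky \cite{Kap45,Kap95}]\label{thm:kap}
A skew-symmetric matrix $A$ of order $n\ge2$ is non-redundant if and only if $n$ is odd and the numbers $(-1)^{i-1}\Pf(A_{-i})$ are nonzero and have a common sign.
In that case the unique equilibrium is proportional to these numbers.
\end{theorem}

For odd $n$, we call $w_i(A)=|\Pf(A_{-i})|$ the \emph{weight} of move $i$.
For even $m$, let $h(m)$ be the largest Pfaffian of a Jan-ken with $m$ moves.
It equals $m^{m/4}2^{-o(m)}$ (Proposition~\ref{prop:h}).
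The weights of a Jan-ken obey two evident restrictions: they are odd, and they are at most $h(n-1)$.

\paragraph{Problem and contribution}
This paper asks which weights occur.
Our main result, Theorem~\ref{thm:main}, says that the two restrictions are nearly sufficient.
\begin{quote}
Any $k\le m$ positive odd integers not exceeding $h(m)$ are the weights of $k$ moves in one non-redundant Jan-ken with $m+O((\sqrt m+k)\log m)$ moves.
\end{quote}
Thus $(1+o(1))m$ moves suffice whenever $k=o(m/\log m)$.
A single weight $h(m)$ already requires $(1-o(1))m$ moves, and counting shows that the range of $k$ cannot be extended to $3m/\log_2m$.
The theorem and its proof yield the following.
\begin{enumerate}
\item The minimum of $\pi_{\min}$ over non-redundant Jan-kens with $n$ moves is $n^{-n/4}2^{o(n)}$ (Corollary~\ref{cor:pi}).
\item For even $n$, every positive odd integer up to $n^{n/4}2^{-o(n)}$ is the Pfaffian of a Jan-ken with $n$ moves. No integer above $n^{n/4}$ is (Corollary~\ref{cor:pf}).
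\item The worst-case sample complexity of identifying nonredundancy, over Jan-kens in which the stronger move wins a duel with probability $3/4$, is $n^{n/2}2^{\pm o(n)}\log(1/\delta)$. The worst case occurs even when every move beats exactly half of the others, so that $\pi_{\min}=1/n$ (Theorem~\ref{thm:sample}).
\item The largest entry of the inverse of an $n\times n$ $0/1$ matrix is $n^{n/2}2^{-n-o(n)}$ in the extremal case, for all $n$ (Theorem~\ref{thm:01}).
\end{enumerate}

The idea is to use an extremal Jan-ken $M$ as a source of large \emph{denominators}.
The fractional part of $u^\top M^{-1}v$ depends only on the classes of the integer vectors $u,v$ modulo the lattice $M\Z^m$, and every class contains a vector with entries $O(m)$.
Hence a few additional moves with small pay-offs can interact, through $M$, by fractions with $\Theta(m\log m)$ bits.
We modify $M$ so that every fraction with denominator $|\Pf(M)|$ is available.

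\paragraph{Other related work}
Fisher and Ryan studied non-redundant Jan-kens under the name of positive tournaments \cite{FR95a}, as well as the probabilities that occur in their equilibria \cite{FR95b}.
Klanderman et al.~\cite{KMPRS} studied the set of Pfaffians of tournaments of order $n$.
They showed that it contains the odd numbers in an initial interval of length $\Omega(n^2)$, and that it has gaps for infinitely many $n$.
To our knowledge, the growth rates in items 1--3 were not known.

The closest earlier results concern matrices without symmetry.
Graham and Sloane \cite{GS84} asked for the largest entry $\chi(n)$, in absolute value, of the inverse of a $0/1$ matrix of order $n$.
Hadamard's inequality gives $\chi(n)\le n^{n/2}2^{1-n}$.
Building on H\aa stad \cite{Has94}, Alon and V\~u \cite{AV97} proved $\chi(n)\ge n^{n/2}2^{-(2+o(1))n}$ for all $n$, and $\chi(n)\ge n^{n/2}2^{-(1+o(1))n}$ for powers of two.
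Hansen et al.~\cite{HIPT13} used such matrices to obtain non-symmetric win-lose games with probabilities $n^{-\Omega(n)}$.
These constructions rest on the structure of the Sylvester--Hadamard matrix, and they produce one extreme ratio rather than prescribed values.
For prescribed values, Shah \cite{Shah22} realized all integers up to $\Omega(2^n/n)$ as determinants of $0/1$ matrices.

We borrow three ideas.
Tracking the primes that divide a growing random minor is an argument of Nguyen and Paquette \cite{NP20}, based on a bound of Odlyzko \cite{Odl88}.
Simulating large entries by auxiliary rows and columns is familiar from Valiant \cite{Val79}.
Linking blocks so that entries of their inverses multiply appears in \cite{AV97}.
For the sample complexity of finding equilibria of noisy matrix games, see \cite{MJR23,JZ26}.

\section{Preliminary}\label{sec:prelim}

\subsection{Terminology}\label{sec:term}
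A \emph{game} is a real skew-symmetric matrix.
For a game $A$ of even order, put $\pf(A)=|\Pf(A)|=\sqrt{\det A}$.
We write $u\wedge v=uv^\top-vu^\top$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
The all-one vector is $\one$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean or operator norm.
Logarithms are natural unless a base is shown.
The \emph{transitive} Jan-ken $S$ has entries $S_{ij}=\sgn(j-i)$.
A rational number is \emph{odd} if it is a ratio of odd integers, and a game is \emph{odd} if all its off-diagonal entries are odd.

The Pfaffian of a Jan-ken of even order is a sum of an odd number of terms $\pm1$, so it is odd.
For any game of odd order, the vector $((-1)^{i-1}\Pf(A_{-i}))_i$ lies in the kernel, and spans it if it is nonzero.
A \emph{switching} of $A$ is a game $DAD$, where $D$ is diagonal with entries $\pm1$.
Switching preserves the weights and multiplies the kernel by $D$.
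By Theorem~\ref{thm:kap}, every Jan-ken of odd order therefore has a non-redundant switching (cf.~\cite{FR95a}).

Suppose that, after reordering the moves,
\[
A=\begin{pmatrix}F&K\\-K^\top&R\end{pmatrix}
\]
with $R$ nonsingular.
We say that $A$ \emph{reduces to} the Schur complement $B=F+KR^{-1}K^\top$ \emph{with factor} $f=\pf(R)$.
Equivalently, for every $x$ there is $x'$ with $A\binom{x}{x'}=\binom{Bx}{0}$.
We use the following standard properties of Schur complements.
\begin{itemize}
\item Reductions compose, and their factors multiply.
\item If $B$ is nonsingular, then $\pf(A)=f\pf(B)$ and $B^{-1}$ is a principal submatrix of $A^{-1}$.
\item If $B$ has odd order, then $w_i(A)=f\,w_i(B)$ for every move $i$ of $B$.
\end{itemize}
To \emph{pad} $B$ with a Jan-ken $R$ of even order is to take $F=B$ and $K=\one\one^\top$.
The result reduces to $B$, because $\one^\top R^{-1}\one=0$.
Padding with $J$ has factor $1$.
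In particular, $\pf(S)=1$ in every even order.

\subsection{Assumptions on duels}
These assumptions are used only in Section~\ref{sec:sample}.
As in \cite{LK25}, the unknown game satisfies the following.

\begin{condition}\label{cond:A}
$A\in[-1,1]^{n\times n}$ is a game of odd order $n\ge3$ and rank $n-1$, whose kernel is spanned by a vector with nonzero sum.
\end{condition}

A duel between $i$ and $j$ returns an independent $\pm1$ result with mean $A_{ij}$.
In each \emph{round}, the learner adaptively chooses a nonempty set of pairs and lets each of them duel once.
This includes single duels, as well as the all-pairs rounds of \cite{LK25}.
A learner is \emph{$\delta$-correct} if, on every game satisfying Condition~\ref{cond:A}, it stops with a wrong answer about nonredundancy with probability at most $\delta$.

\subsection{The largest Pfaffian}
The following estimate is classical.

\begin{proposition}\label{prop:h}
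The function $h$ is nondecreasing, and $m^{m/4}e^{-O(m/\log m)}\le h(m)\le(m-1)^{m/4}$.
\end{proposition}
\begin{proof}
Padding with $J$ gives monotonicity, and Hadamard's inequality gives the upper bound.
For a prime $q\equiv3\pmod4$, Paley's conference matrix \cite{Pal33} is a Jan-ken $M$ of order $q+1$ with $MM^\top=qI$.
Thus $h(q+1)=q^{(q+1)/4}$.
For large $m$ there is such a prime in $[m-m/\log^2m,\,m-1]$, by the prime number theorem for arithmetic progressions with its classical error term \cite{Dav00}.
\end{proof}

\section{Construction of a Jan-ken with Prescribed Weights}\label{sec:main}

\subsection{What a few additional moves can do --- a preliminary step}
This section shows which small games can be obtained by extending a given Jan-ken.
The first lemma removes large integer pay-offs (see Appendix~\ref{apx:gadget} for a proof).

\begin{lemma}\label{lem:gadget}
Let $B$ be an odd integer game whose entries are at most $L\ge2$ in absolute value.
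Suppose that deleting some $k$ moves from $B$ leaves a Jan-ken.
Then there is a Jan-ken $A$, with $O(k\log L)$ more moves than $B$, that reduces to $B$ with factor $1$.
Moreover, $(A\one)_i\equiv(B\one)_i\pmod4$ for every move $i$ of $B$.
\end{lemma}

The next lemma is our main tool.
Its cost depends neither on the size of the entries of $U$ nor on the denominators of $G$.

\begin{lemma}\label{lem:border}
Let $M$ be a Jan-ken of even order $m$.
Let $G$ be an odd game of order $k$ whose entries are at most $L\ge m$ in absolute value.
Suppose that $G-U^\top M^{-1}U$ is an integer matrix for some $U\in\Z^{m\times k}$.
Then some Jan-ken $A$ with $m+O(k\log L)$ moves reduces to $G$ with factor $\pf(M)$.
If $k$ is even, we can also require that exactly half of the first $m$ row sums of $A$ are $1$ modulo $4$.
\end{lemma}
\begin{proof}
Replacing $U$ by $U+MX$, with $X$ an integer matrix, changes $U^\top M^{-1}U$ by the integer matrix $U^\top X-X^\top U-X^\top MX$.
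So the hypothesis is preserved.
Since $\det M$ is odd, such a replacement makes $U$ congruent modulo $4$ to any $\pm1$ matrix we like.
A second replacement, with $X\in4\Z^{m\times k}$, brings all entries of $M^{-1}U$ into $[-2,2]$.
Now the entries of $U$ are at most $2m$, and those of $U^\top M^{-1}U$ at most $4m^2$, in absolute value.

The entries of $M^{-1}$ have odd denominators, every column of $U$ is $\one$ modulo $2$, and $\one^\top M^{-1}\one=0$.
Hence the entries of $U^\top M^{-1}U$ have even numerators and odd denominators.
It follows that $Z=G-U^\top M^{-1}U$ is an odd integer game, and so is
\[
B=\begin{pmatrix}M&U\\-U^\top&Z\end{pmatrix}.
\]
This game reduces to $Z+U^\top M^{-1}U=G$ with factor $\pf(M)$.
Apply Lemma~\ref{lem:gadget} to $B$.
If $k$ is even, the row sums of $B$ are odd, and the choice of the first column of $U$ modulo $4$ sets each of the first $m$ of them to $1$ or $3$ modulo $4$ at will.
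\end{proof}

\subsection{Theorem and construction}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $m\ge2$ be even, let $1\le k\le m$, and let $p_1,\ldots,p_k\le h(m)$ be positive odd integers.
For every odd $n\ge m+C(\sqrt m+k)\log m$, there is a non-redundant Jan-ken $A$ with $n$ moves such that $w_i(A)=p_i$ for $i=1,\ldots,k$.
In particular, its equilibrium satisfies $\pi_1:\cdots:\pi_k=p_1:\cdots:p_k$.
\end{theorem}

Since $h$ is nondecreasing and $C$ may be enlarged, we assume that $m$ is large.
Put $t=\lceil6\sqrt m\rceil$.

Lemma~\ref{lem:border} is of little use on an extremal Jan-ken as it stands.
For instance, Paley's matrix has $M^{-1}=-M/q$, so it offers only the denominator $q$.
Its Pfaffian is spread over many small invariant factors.
Lemma~\ref{lem:perturb} gathers the Pfaffian into at most $t$ factors, and Lemma~\ref{lem:cyclic} merges these into one.

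\begin{lemma}\label{lem:perturb}
There is a Jan-ken $M$ of order $m$ with $\pf(M)\ge m^{-t}h(m)$ whose corank modulo every prime is less than $2t$.
\end{lemma}
\begin{proof}
Take a Jan-ken with Pfaffian $h(m)$.
Obtain $M$ by reversing the outcome of each pair independently with probability $\rho=(4\log m)/t\le1/4$.
Each term of the Pfaffian is a product of $m/2$ independent entries, so
\[
\mathbb E[\Pf(M)]=(1-2\rho)^{m/2}h(m)\ge e^{-2\rho m}h(m)\ge m^{-t/2}h(m).
\]
Since $\Pf(M)\le h(m)$ always holds,
\begin{equation}\label{eq:large}
\mathbb P\left[\Pf(M)\ge\tfrac12m^{-t/2}h(m)\right]\ge\tfrac12m^{-t/2}>m^{-t}.
\end{equation}

Reveal the leading principal submatrices $M_1,M_2,\ldots,M_m$ in turn.
Call step $s$ \emph{bad} if there is a prime $\ell$ such that, modulo $\ell$, the matrix $M_s$ has corank at least $t$ and the new column $(M_{i,s+1})_{i\le s}$ lies in its column space.

Condition on $M_s$.
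A prime for which $M_s$ has corank at least $t$ divides $\pf(M_s)$ if $s$ is even, and $\pf(M_{s-1})$ if $s$ is odd.
That number is odd and at most $m^{m/4}$.
So there are at most $m^2$ such primes, and they are all odd.
Fix one of them.
In a subspace of codimension at least $t$, some $t$ coordinates are determined by the others.
The entries of the new column are independent, and each takes any given residue with probability at most $1-\rho$.
Hence the column lies in the column space with probability at most $(1-\rho)^t\le m^{-4}$.
Step $s$ is therefore bad with conditional probability at most $m^{-2}$.

It follows that $t$ or more steps are bad with probability at most $\binom mt m^{-2t}\le m^{-t}$.
By \eqref{eq:large}, some outcome has $\pf(M)\ge m^{-t}h(m)$ and fewer than $t$ bad steps.
Modulo any prime, the corank grows by at most one in a step, and it grows only if the new column lies in the column space.
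To reach $2t$, it must grow from each of the values $t,\ldots,2t-1$, which requires $t$ bad steps.
\end{proof}

\begin{lemma}\label{lem:cyclic}
There is a Jan-ken $M'$ of even order $m+O(\sqrt m\log m)$ such that $P=\pf(M')\ge h(m)$ and
$u^\top M'^{-1}v\in\frac1P+\Z$ for some integer vectors $u,v$.
\end{lemma}
\begin{proof}
Let $M$ be as in Lemma~\ref{lem:perturb}, and put $Q=\pf(M)$.
By the skew normal form \cite[Ch.~IV]{New72},
\[
M=W^\top\diag(d_1J,\ldots,d_{m/2}J)\,W,
\]
where $W$ is an integer matrix with determinant $\pm1$, and the $d_i$ are positive integers with $d_{i+1}\mid d_i$.
A prime dividing $d_t$ would give corank at least $2t$.
So $d_t=1$ and $Q=d_1\cdots d_t$, and all $d_i$ are odd.
Put $D=\diag(d_1,\ldots,d_t)$.
The first $2t$ columns of $W^\top$, suitably ordered, form an integer matrix $U_0$ with
\[
U_0^\top M^{-1}U_0=\begin{pmatrix}0&D^{-1}\\-D^{-1}&0\end{pmatrix}.
\]

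We link the fractions $1/d_i$ in a cycle.
Let $\Pi$ be the $t\times t$ permutation matrix with ones at $(1,2),\ldots,(t-1,t),(t,1)$, and put
\[
N=D^{-1}+2m\Pi,\qquad G_0=\begin{pmatrix}0&N\\-N^\top&0\end{pmatrix}.
\]
Then $\det N=1/Q\pm(2m)^t$.
Deleting the last row and the first column of $N$ leaves a triangular matrix with diagonal entries $2m$.
Hence
\begin{equation}\label{eq:cycle}
P:=Q\,|\det N|=(2m)^tQ\pm1\ge h(m),\qquad (N^{-1})_{1t}=\pm\frac{(2m)^{t-1}Q}{P},
\end{equation}
and the last fraction is in lowest terms.

Next we change the basis to make $G_0$ odd.
For $i=1,\ldots,t$, put $\sigma_i=e_1+\cdots+e_{2i-2}$, $y_i=e_{2i-1}-\sigma_i$ and $z_i=e_{2i}-\sigma_i$ in $\Z^{2t}$.
Let $Y$ have the rows $y_1,\ldots,y_t,z_1,\ldots,z_t$.
It is unitriangular up to the order of its rows.
Put $G=Y^\top G_0Y$.
In the ring of fractions with odd denominators we have $N\equiv I\pmod2$, and so
\[
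G\equiv\sum_{i}y_i\wedge z_i=\sum_i\bigl(e_{2i-1}\wedge e_{2i}-e_{2i-1}\wedge\sigma_i-\sigma_i\wedge e_{2i}\bigr)\pmod 2.
\]
The right-hand side is a Jan-ken, so $G$ is odd.
The entries of $G$ are at most $2t(2m+1)\le m^2$ in absolute value, and $G-(U_0Y)^\top M^{-1}(U_0Y)$ is an integer matrix.

By Lemma~\ref{lem:border}, a Jan-ken $M'$ of order $m+O(t\log m)$ reduces to $G$ with factor $Q$.
Thus $\pf(M')=Q\pf(G)=Q|\det N|=P$.
The matrix $G^{-1}$ is a principal submatrix of $M'^{-1}$, and $N^{-1}$ is a block of $G_0^{-1}=YG^{-1}Y^\top$.
So $(N^{-1})_{1t}=u^\top M'^{-1}v$ for some integer vectors $u,v$.
Finally, multiply $u$ by an inverse modulo $P$ of the signed numerator in \eqref{eq:cycle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $k$ is even, by prescribing one more weight if necessary.
Take $M',P,u,v$ from Lemma~\ref{lem:cyclic}.
Let $S$ be the transitive Jan-ken on the moves $0,1,\ldots,k$, and put
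\[
p=(P,p_1,\ldots,p_k)^\top,\qquad a=Sp,\qquad G=S+\frac1P\,e_0\wedge a.
\]
Each $a_i$ is a signed sum of $k$ odd numbers not exceeding $P$.
So $a_i$ is even, $G$ is odd, and the entries of $G$ are at most $k+1$ in absolute value.
Since $a^\top p=0$, we have $Gp=a-a=0$.
The game $G_{-0}$ is transitive, so $w_0(G)=1$.
Therefore $p$ spans the kernel of $G$, and $w_i(G)=p_i/P$ for $i\ge1$.

For $U=ue_0^\top+va^\top$ we have
\[
U^\top M'^{-1}U=(u^\top M'^{-1}v)\,e_0\wedge a,
\]
which differs from $G$ by an integer matrix.
By Lemma~\ref{lem:border}, a Jan-ken $A$ with $m+O((\sqrt m+k)\log m)$ moves reduces to $G$ with factor $P$.
Its order is odd, and $w_i(A)=P\,w_i(G)=p_i$ for $i=1,\ldots,k$.
Pad it with copies of $J$ until it has $n$ moves, and take a non-redundant switching.
Neither operation changes these weights.
\end{proof}

The range of $k$ is optimal in the following sense.
There are at least $(h(m)/2)^k$ choices of $(p_1,\ldots,p_k)$, and only $2^{n(n-1)/2}$ Jan-kens with $n$ moves.
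If all choices are realized with $n=(1+o(1))m$, then Proposition~\ref{prop:h} forces $k\le(2+o(1))m/\log_2m$.

\subsection{Consequences}
For $k\le2$, Theorem~\ref{thm:main} applies with an even $m=n-O(\sqrt n\log n)$.
For this $m$, Proposition~\ref{prop:h} gives $h(m)=n^{n/4}2^{-o(n)}$.

\begin{corollary}\label{cor:pi}
For odd $n$, the minimum of $\pi_{\min}$ over non-redundant Jan-kens with $n$ moves lies between $1/(n\,h(n-1))$ and $1/h(n-O(\sqrt n\log n))$.
In particular, it is $n^{-n/4}2^{o(n)}$.
\end{corollary}
\begin{proof}
All weights lie between $1$ and $h(n-1)$, which gives the lower bound.
For the upper bound, prescribe $p_1=1$ and $p_2=h(m)$.
\end{proof}

\begin{corollary}\label{cor:pf}
For even $n$, every positive odd integer up to $h(n-O(\sqrt n\log n))=n^{n/4}2^{-o(n)}$ is the Pfaffian of a Jan-ken with $n$ moves.
\end{corollary}
\begin{proof}
Prescribe the integer as $w_1$ in a Jan-ken with $n+1$ moves, and delete the first move.
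Exchanging two moves corrects the sign if necessary.
\end{proof}

The method does not depend on skew-symmetry.
Let $d(m)$ be the largest determinant of a $0/1$ matrix of order $m$.
See Appendix~\ref{apx:01} for a proof of the following.

\begin{theorem}\label{thm:01}
There is an absolute constant $C$ such that, for all $m\ge2$, all integers $1\le p\le d(m)$ and all $n\ge m+C\sqrt m\log^2m$, some $0/1$ matrix of order $n$ has determinant $p$ and a cofactor of absolute value at least $d(m)$.
Consequently, $\chi(n)=n^{n/2}2^{-n-o(n)}$ as $n\to\infty$ through all integers.
\end{theorem}

\section{Sample Complexity in the Worst Case}\label{sec:sample}
A Jan-ken is \emph{regular} if $A\one=0$, that is, if every move beats exactly half of the others.
A regular Jan-ken is non-redundant, and its equilibrium is uniform.
It can nevertheless be extremely close to a redundant game.
See Appendix~\ref{apx:sample} for proofs of the following two theorems.

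\begin{theorem}\label{thm:regular}
For every large odd $n$, there are a regular Jan-ken $A$ with $n$ moves and a unit vector $z\perp\one$ such that
\[
\|Az\|\le\frac{n}{h(n-O(\sqrt n\log n))}=n^{-n/4}2^{o(n)}.
\]
\end{theorem}

For a Jan-ken $A$, the game $A/2$ is its noisy version, in which the stronger move wins a duel with probability $3/4$.

\begin{theorem}\label{thm:sample}
Let $n$ be a large odd integer and let $0<\delta\le1/4$.
\begin{enumerate}
\item[(a)] There is a regular Jan-ken $A$ with $n$ moves such that every $\delta$-correct learner uses at least $n^{n/2}2^{-o(n)}\log(1/\delta)$ rounds in expectation on $A/2$.
\item[(b)] There is a $\delta$-correct learner that uses at most $n^{n/2+O(1)}\log(1/\delta)$ duels in expectation on $A/2$, for every Jan-ken $A$ with $n$ moves.
\end{enumerate}
The error terms do not depend on $\delta$.
\end{theorem}

Part (a) also holds for the relaxed problem of \cite{LK25}, in which the learner may reject games with $\pi_{\min}<\alpha$, for every margin $\alpha\le1/n$.
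So bounds on $\pi_{\min}$ and on the individual pay-offs cannot replace a condition number such as $\varphi(A)$.
As in \cite{LK25}, the learner must be correct on all games satisfying Condition~\ref{cond:A}.
A learner who is promised that all pay-offs are exactly $\pm1/2$ can simply round its estimates after $O(\log(n/\delta))$ all-pairs rounds.

\section{Concluding Remarks}\label{sec:conclusion}
We showed that parity and size are, asymptotically, the only restrictions on any $o(n/\log n)$ weights of a Jan-ken.
This determined the smallest equilibrium probability and the worst-case sample complexity up to factors $2^{o(n)}$.

We do not know whether the overhead $\sqrt m\log m$ in Theorem~\ref{thm:main} can be made polylogarithmic.
The gaps found in \cite{KMPRS} show that some overhead is needed.
Our construction does not control the remaining weights, and characterizing entire equilibrium vectors is open.
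Our hard instances are carefully built, and we expect a uniformly random Jan-ken to need only polynomially many duels with high probability.

\appendix

\section{Supplemental Proofs of Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:gadget}}\label{apx:gadget}
Let $T$ be the Jan-ken with $T\equiv B\pmod4$.
Then $B-T$ vanishes outside $k$ rows and the corresponding columns.
So $B$ is $T$ plus $k$ terms $4u\wedge v$, where $v$ is a unit vector $e_j$ and $u$ is an integer vector with $\|u\|_\infty\le L$.

We enlarge the game repeatedly, extending old vectors and matrices by zeros.
We keep it in the form of a Jan-ken $T$ plus terms $4u\wedge v$ with $u,v$ integer vectors and $\|v\|_\infty\le1$.
Each new game will reduce to the previous one with factor $1$, and the row sums of $T$ at old moves will not change.
The lemma follows once no term is left.

\paragraph{Removing a digit}
Let $B$ be the current game, and take a term $4u\wedge v$ with $\|u\|_\infty>3$.
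Write $u=u_0+4u'$ with integer vectors satisfying $\|u_0\|_\infty\le3$ and $\|u'\|_\infty\le\|u\|_\infty/4$.
Add two moves $a,b$.
Let $\sigma$ be the indicator vector of the old moves, and put $y=e_a-\sigma$, $z=e_b-\sigma$ and
\[
B'=B+(y-4v)\wedge(z-4u').
\]
The block of $B'$ on $\{a,b\}$ is $J$.
Any vector $x$ on the old moves extends to a vector $\tilde x$ orthogonal to both $y-4v$ and $z-4u'$, and then $B'\tilde x=\binom{Bx}{0}$.
So $B'$ reduces to $B$ with factor $1$.

Expanding the product shows that $T$ is replaced by
\[
T+y\wedge z=T+e_a\wedge e_b-e_a\wedge\sigma-\sigma\wedge e_b,
\]
which is a Jan-ken with the same row sums at old moves.
The term $4u\wedge v$ is replaced by
\[
4u_0\wedge v+4z\wedge v+4u'\wedge y.
\]
Only the last of these can need further treatment.
After $O(k\log L)$ such steps there are $O(k\log L)$ terms, all with $\|u\|_\infty\le3$.

For each term, partition the moves according to the pair $(u_i,v_i)$, which takes at most $21$ values.
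By bilinearity and antisymmetry, the term is a sum of $O(1)$ terms $4u\wedge v$ in which $u,v$ are indicator vectors of disjoint sets.

\paragraph{Removing a term}
Let the current game be $F+4u\wedge v$, with $u,v$ indicator vectors of disjoint sets.
Add four moves to form $B'=\left(\begin{smallmatrix}F&K\\-K^\top&R\end{smallmatrix}\right)$, where
\[
-K^\top=\begin{pmatrix}(\one-2v)^\top\\(\one-2u)^\top\\(2u+2v-\one)^\top\\-\one^\top\end{pmatrix},\qquad
R=\begin{pmatrix}0&-1&-1&1\\1&0&-1&-1\\1&1&0&-1\\-1&1&1&0\end{pmatrix}.
\]
All new off-diagonal entries are $\pm1$, and we have $K\one=0$ and $\pf(R)=1$.
Given $x$, put $s=\one^\top x$, $\xi=u^\top x$, $\eta=v^\top x$ and
\[
x'=(s-4\xi-2\eta,\ \ s-2\xi,\ \ s-2\xi-2\eta,\ \ s-4\xi)^\top.
\]
Substitution gives $-K^\top x+Rx'=0$ and $Kx'=4\eta u-4\xi v=4(u\wedge v)x$.
So $B'$ reduces to $F+4u\wedge v$ with factor $1$, and it has one term fewer.
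Removing all terms in this way adds $O(k\log L)$ moves.
\qed

\subsection{Proof of Theorem~\ref{thm:01}}\label{apx:01}
Here a square matrix \emph{reduces} to a Schur complement with factor equal to the absolute determinant of the eliminated block.
We may assume that $m$ is large.
Let $t$ and $\rho$ be as in Lemma~\ref{lem:perturb}.

\paragraph{Analogue of Lemma~\ref{lem:border}}
Let $M$ be a nonsingular $0/1$ matrix of order $m$.
Let $G$ be a $k\times k$ matrix with entries at most $m^2$ in absolute value, such that $Z=G+V^\top M^{-1}U$ is integral for some integer matrices $U,V$.
We claim that some $0/1$ matrix of order $m+O(k\log^2m)$ reduces to $G$ with factor $|\det M|$.

Reducing the columns of $U$ modulo $M\Z^m$, and those of $V$ modulo $M^\top\Z^m$, keeps $Z$ integral.
So we may assume that $M^{-1}U$ and $V^\top M^{-1}$ have entries in $[-1,1]$.
Then $B=\left(\begin{smallmatrix}M&U\\V^\top&Z\end{smallmatrix}\right)$ has entries $O(m^2)$ and reduces to $G$ with factor $|\det M|$.
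By binary expansion, $B$ is a $0/1$ matrix plus $O(k\log m)$ terms $\pm2^juv^\top$, with $0/1$ vectors $u,v$ and $j=O(\log m)$.

For each term, take a layered digraph with source $a$, sink $b$, and $j$ layers of two vertices between them, with all arcs from each layer to the next.
Let $R$ be $I$ plus its adjacency matrix.
Then $\det R=1$ and $(R^{-1})_{ab}=(-1)^{j+1}2^j$.
An extra layer of one vertex reverses this sign.
Append $R$ as a diagonal block, with off-diagonal blocks $ue_a^\top$ and $e_bv^\top$.
This contributes $-(R^{-1})_{ab}\,uv^\top$ to the Schur complement, so it replaces the term.
The claim follows.

\paragraph{Analogue of Lemma~\ref{lem:perturb}}
Take a $0/1$ matrix $M_0$ with determinant $d(m)$.
Complementing column $j$ multiplies the determinant by $(M_0^{-1}\one)_j-1$, so maximality gives $M_0^{-1}\one\ge0$.
Obtain $M$ by flipping each entry independently with probability $\rho$.
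Then
\[
\mathbb E[\det M]=\det\bigl((1-2\rho)M_0+\rho\one\one^\top\bigr)\ge(1-2\rho)^md(m)\ge m^{-t/2}d(m).
\]
As in \eqref{eq:large}, we have $\det M\ge m^{-t}d(m)$ with probability greater than $m^{-t}$.

Call one of the first $m-t$ columns \emph{bad} if the preceding columns are independent over $\mathbb Q$, and there is a prime modulo which they are dependent and their span contains this column.
Such a prime divides a fixed nonzero maximal minor of the preceding columns, so there are at most $m^2$ candidates.
The span has codimension at least $t$.
As before, a column is bad with conditional probability at most $m^{-2}$, and $t$ or more columns are bad with probability at most $m^{-t}$.

So some $M$ has $Q=\det M\ge m^{-t}d(m)$ and fewer than $t$ bad columns.
Modulo any prime, its first $m-t$ columns then have rank at least $m-2t$.
Hence at most $2t$ of its invariant factors exceed $1$.

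\paragraph{Conclusion}
By the Smith normal form, there are integer matrices $U,V$ with $V^\top M^{-1}U=-D^{-1}$, where $D$ is a diagonal integer matrix of order $2t$ and determinant $Q$.
Apply the claim to $G=D^{-1}+2m\Pi$, with $\Pi$ the cyclic shift of order $2t$.
As in \eqref{eq:cycle}, we obtain a $0/1$ matrix $M'$ with
\[
P=|\det M'|=(2m)^{2t}Q\pm1\ge d(m),
\]
whose inverse has an entry with denominator exactly $P$.
So the claim applies again, to $M'$ and the $1\times1$ matrix $G=(p/P)$.
The resulting matrix has determinant $\pm p$, and its inverse has the entry $P/p$.
Thus it has a cofactor $\pm P$.
Append an identity block to reach order $n$, and exchange two rows if necessary.

Taking $p=1$ gives $d(n-O(\sqrt n\log^2n))\le\chi(n)\le d(n-1)$.
We have $d(m)\le(m+1)^{(m+1)/2}2^{-m}$, with equality when a Hadamard matrix of order $m+1$ exists.
Paley's matrices and the primes used in Proposition~\ref{prop:h} therefore give $d(m)=m^{m/2}2^{-m-o(m)}$.
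\qed

\section{Proofs of Section~\ref{sec:sample}}\label{apx:sample}

\subsection{Proof of Theorem~\ref{thm:regular}}
Put $\kappa=\lceil\sqrt{n\log n}\rceil$ and $n'=n-2\kappa-1$.
We first build an ill-conditioned Jan-ken of even order $n'$, and then add $2\kappa+1$ moves that make it regular.

\paragraph{An ill-conditioned Jan-ken with controlled row sums}
A Jan-ken $T$ of even order has odd row sums.
Let $b(T)$ be the number of them that are $1$ modulo $4$, minus the number that are $3$ modulo $4$.
The row sums add up to zero, so $b(T)\equiv0\pmod4$.

Take $M',P,u,v$ from Lemma~\ref{lem:cyclic}, for an even $m=n-O(\sqrt n\log n)$ small enough to leave room for the steps below.
Apply Lemma~\ref{lem:border}, including its last assertion, to $M'$ with $G=J/P$ and $U=(u,v)$.
We obtain a Jan-ken $T$ of even order whose inverse has an entry $P$, and which satisfies $|b(T)|=O(\log m)$.

The following operations keep an entry $\pm P$ in the inverse.
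\begin{itemize}
\item Pad with the Jan-ken in which one move beats the three moves of a cycle, or with its negative. The old row sums grow by $4$. The four new row sums are congruent modulo $4$, and the choice of sign determines their class. So we can change $b$ by either $4$ or $-4$.
\item Pad with $J$. The old row sums grow by $2$ and the two new ones lie in different classes, so $b$ changes sign.
\item Switch at one move. Every row sum changes by $2$ modulo $4$, so $b$ changes sign.
\end{itemize}
Use the first operation $O(\log m)$ times to get $b=0$, and the second to reach order $n'$.
Then switch uniformly at random.
By Hoeffding's inequality, each row sum exceeds $2\kappa$ in absolute value with probability at most $2n^{-2}$.
Hence we may assume that
\[
b(T)=0,\qquad\|T\one\|_\infty\le2\kappa-1,\qquad\|T^{-1}\|\ge P\ge h(m).
\]

\paragraph{Making it regular}
Call a $\pm1$ vector \emph{balanced} if its sum is zero.
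Let $c_0$ be the $\pm1$ vector congruent to $-T\one-2\kappa\one$ modulo $4$.
It is balanced because $b(T)=0$.
The vector $g=(-T\one-c_0)/2$ has sum zero, and its entries satisfy $|g_i|\le\kappa$ and $g_i\equiv\kappa\pmod2$.

We can write $g=c_1+\cdots+c_\kappa$ with balanced vectors $c_j$.
Indeed, coordinate $i$ needs $(g_i+\kappa)/2\le\kappa$ plus signs, and these numbers add up to $\kappa n'/2$.
Deal the plus signs to $c_1,\ldots,c_\kappa$ in cyclic order, one coordinate after another.
Each $c_j$ receives $n'/2$ of them, in distinct coordinates.

Let $S$ be the transitive Jan-ken of order $2\kappa+1$, and put
\[
K=(c_\kappa,\ldots,c_1,c_0,c_1,\ldots,c_\kappa),\qquad R_{ij}=(-1)^{i+j}S_{ij},\qquad A=\begin{pmatrix}T&K\\-K^\top&R\end{pmatrix}.
\]
Then $K\one=-T\one$ and $K^\top\one=0$.
Also $R\one=0$, because the order of $R$ is odd.
So $A$ is a regular Jan-ken.

\paragraph{The small singular value survives}
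Reversing the order of the new moves fixes $K$ and negates $S$.
Therefore
\begin{equation}\label{eq:palin}
KSK^\top=0\qquad\text{and}\qquad\one^\top SK^\top=0.
\end{equation}
We also have
\begin{equation}\label{eq:RS}
RS=I+a\one^\top,\qquad\text{where }a_i=(-1)^i.
\end{equation}
To see this, consider $S_{ij}S_{jl}+1$ as a function of $j$.
If $i=l$, it is the indicator of $j=i$.
If $i\ne l$, it is $1$ at $i$ and $l$, is $2$ strictly between them, and is $0$ elsewhere, so its alternating sum vanishes.
Now \eqref{eq:RS} follows from $\sum_j(-1)^j=-1$.

The nonzero singular values of a game have even multiplicity.
So there is a unit vector $x\perp\one$ with $\|Tx\|\le1/h(m)$.
Put $z=\binom{x}{SK^\top x}$.
Then $\|z\|\ge1$, and $z\perp\one$ by \eqref{eq:palin}.
By \eqref{eq:palin}, \eqref{eq:RS} and $K\one=-T\one$,
\[
Az=\begin{pmatrix}Tx\\(\one^\top Tx)\,a\end{pmatrix}.
\]
Thus $\|Az\|\le\sqrt{1+n'(2\kappa+1)}\,\|Tx\|\le n/h(m)$.
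Normalizing $z$ completes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:sample}}

\paragraph{Lower bound}
We use the following change of measure inequality \cite[Lem.~1 and (3)]{KCG16}.
Consider two games, a bounded stopping time, and an event $\mathcal E$ determined by that time.
Let $N_{ij}$ count the duels between $i$ and $j$ until then, and let $\mathrm{KL}_{ij}$ be the Kullback--Leibler divergence between the results of that duel in the two games.
Then
\begin{equation}\label{eq:kcg}
\sum_{i<j}\mathbb E[N_{ij}]\,\mathrm{KL}_{ij}\ge\mathrm{kl}\bigl(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\bigr).
\end{equation}
Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$.

Take $A,z$ from Theorem~\ref{thm:regular}, and let $\varepsilon=n^{-n/4}2^{o(n)}\le1/4$ be the bound on $\|Az\|$ given there.
The vector $z$ has entries of both signs.
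Perturb it slightly to a unit vector $y$ that still has entries of both signs, with $\one^\top y\ne0$ and $\|Ay\|\le2\varepsilon$.
Put
\[
A'=(I-yy^\top)A(I-yy^\top)=A-(Ay)\wedge y.
\]
The kernel of $A$ is spanned by $\one\notin y^\perp$, so the form $A$ is nondegenerate on $y^\perp$.
Hence $A'$ has rank $n-1$, and its kernel is spanned by $y$.
By Theorem~\ref{thm:kap}, $A'$ is redundant.

Since $Ay\perp y$, we have
\[
\sum_{i<j}\left(\frac{A_{ij}}2-\frac{A'_{ij}}2\right)^2=\frac{\|Ay\|^2}4\le\varepsilon^2.
\]
In particular, the entries of $A'/2$ lie in $[-3/4,3/4]$, and $A'/2$ satisfies Condition~\ref{cond:A}.
The divergence between $\pm1$ variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$.
So $\sum_{i<j}\mathrm{KL}_{ij}\le3\varepsilon^2$ for the games $A/2$ and $A'/2$.

Let $\tau$ be the number of rounds of a $\delta$-correct learner.
We may assume that $\mathbb E[\tau]<\infty$ on $A/2$.
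Apply \eqref{eq:kcg} at time $\min\{\tau,s\}$ to the event that the learner has answered ``non-redundant'', and let $s\to\infty$.
The limiting probability of this event is at least $1-\delta$ on $A/2$ and at most $\delta$ on $A'/2$.
Since $N_{ij}\le\tau$, we obtain
\[
\mathbb E[\tau]\ge\frac1{3\varepsilon^2}\log\frac1{2.4\delta},
\]
which proves (a).

\paragraph{Upper bound}
The learner lets all pairs duel in every round.
Let $B$ be the true game, let $\hat B$ be the empirical game after $s$ rounds, and put
\[
r_s=n\sqrt{\frac2s\log\frac{2n^2s^2}{\delta}}.
\]
By Hoeffding's inequality and a union bound over the pairs, $\|\hat B-B\|>r_s$ has probability at most $\delta/(2s^2)$.
The learner stops as soon as the least singular value of every $\hat B_{-i}$ exceeds $r_s$.
It then answers by applying Theorem~\ref{thm:kap} to $\hat B$.

With probability at least $1-\delta$, we have $\|\hat B-B\|\le r_s$ for all $s$.
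In that case, no matrix on the segment from $\hat B_{-i}$ to $B_{-i}$ is singular when the learner stops.
So their Pfaffians have the same sign, and the answer is correct.

Now let $B=A/2$ for a Jan-ken $A$.
Each off-diagonal entry of $A_{-i}^{-1}$ is, up to sign, the Pfaffian of a smaller Jan-ken divided by the odd integer $\Pf(A_{-i})$.
So the least singular value of $B_{-i}$ is at least $1/(2n\,h(n-1))$.
There is an
\[
s_0=O\!\left(n^4h(n-1)^2\log\frac{n\,h(n-1)}{\delta}\right)
\]
such that $2r_s$ is below this value for all $s\ge s_0$.
For such $s$, the learner has stopped by round $s$ unless $\|\hat B-B\|>r_s$.
Thus $\mathbb P[\tau>s]\le\delta/(2s^2)$ for $s\ge s_0$, and $\mathbb E[\tau]\le s_0+1$.
A round has fewer than $n^2$ duels, so (b) follows from Proposition~\ref{prop:h}.
\qed

\end{document}
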